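# The cumulated empirical identity process: limit shape and extremes

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* branching random walk, empirical identity process, Hausdorff dimension, uniform spacings

*MSC 2020:* Primary 62G30; secondary 60J80, 60G70, 28A80

**Abstract:** The empirical identity functions of a uniform sample send a point of the unit interval to the nearest observation on its left, to the nearest one on its right, or to their midpoint. Their errors behave like white noise, and have been regularized by integration over the interval. We add them up over the sample size instead. At a fixed interior point, the cumulated left and right errors are both asymptotic to $\log n$. We prove that, as the point varies, the pairs formed by their square roots, divided by $\sqrt{\log n}$, almost surely fill the disc with centre $(1,1)$ and radius 1 in the limit. For each limit inside the disc we find the Hausdorff dimension of the set of points attaining it. The largest cumulated left error, centred by $4\log n-3\log\log n$, converges to a randomly shifted Gumbel law. For the midpoint, the leading constant is $\varphi^{5/2}/2$, where $\varphi$ is the golden ratio. The proof extends Aïdékon's theorem on branching random walks from generations to real time, under exponential moment conditions and a smoothness condition. As an application we obtain the worst cumulative risk of a threshold classifier on a random design.

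## 1. INTRODUCTION

Bibbona, Pistone and Gasparini (2018) composed the uniform empirical quantile function with the empirical distribution function. They called the rescaled deviation from the identity the *empirical identity process* (EIP). They showed that its values at distinct points are asymptotically independent, and they obtained a Gaussian limit by integrating it over the unit interval.

The EIP has a second variable, the sample size. At any given size it is unusually large at some points, but later observations may repair the error there. How badly, or how well, can a single point be served over the whole history of the sample? This question appears to be new. The almost sure theory of the maximal spacing (Slud (1978), Devroye (1981)) bounds the cumulated error by about $\frac12\log^2n$, whereas at a fixed point it is about $\log n$. We show that $\log n$ is the right order uniformly, and that the attainable pairs of left and right constants are described by a disc. We then find the limit law of the extremes.

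The closest results concern random trees. The heights of the binary search tree and the recursive tree (Devroye (1986), Pittel (1994), Reed (2003)) count how often the empirical identity functions *change* at the worst point. The sizes of the errors lead to different constants. Broutin and Devroye (2006) give first order asymptotics for heights with independent weights, and Berestycki (2003) computes dimensions for the decay rates of fragments. Our weights depend on the position of the point inside every spacing that has contained it, so they are dependent along a branch.

We remove this dependence by regeneration, which produces a branching random walk whose individuals are born at random times. Biggins (1995) found the speed of such walks. The limit laws of Aïdékon (2013) and Bramson, Ding and Zeitouni (2016) concern the extreme of a given generation. We need the extreme at a given time, for which we know of no limit law, and we prove one in Theorem 3. The proof borrows Aïdékon's two-level barrier and the counting of clusters used by Bramson, Ding and Zeitouni.

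## 2. CUMULATED EMPIRICAL IDENTITY PROCESSES, AND THEIR LIMIT SHAPE

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The lower empirical identity function $R_n^L(t)$ is the largest of $0,U_1,\dots,U_n$ not exceeding $t$. The upper one, $R_n^U(t)$, is the smallest of $U_1,\dots,U_n$ exceeding $t$, or 1 if there is none. With $R_n=(R_n^L+R_n^U)/2$, the EIP is $Y_n(t)=(n+1)(R_n(t)-t)$.

We define the *lower* and *upper cumulated processes*

$$S_n^L(t)=\sum_{j=0}^{n-1}\big(t-R_j^L(t)\big),\qquad S_n^U(t)=\sum_{j=0}^{n-1}\big(R_j^U(t)-t\big),$$

and the *cumulated EIP*

$$S_n(t)=\sum_{j=0}^{n-1}\frac{Y_j(t)}{j+1}=\frac{S_n^U(t)-S_n^L(t)}2 .$$

Put

$$P_n(t)=\Big(\sqrt{S_n^L(t)/\log n},\ \sqrt{S_n^U(t)/\log n}\Big).$$

For fixed $0<t<1$ we have $P_n(t)\to(1,1)$ almost surely (Appendix Lemmas 1 and 2). Exceptional points behave as follows.

**Theorem 1.** *Let $\mathbb D=\{(x,y):(x-1)^2+(y-1)^2\le1\}$. Almost surely, the set $\{P_n(t):0\le t\le1\}$ converges to $\mathbb D$ in Hausdorff distance. For each $(x,y)$ in the interior of $\mathbb D$, almost surely,*

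$$\dim_H\{t:P_n(t)\to(x,y)\}=1-(x-1)^2-(y-1)^2 .$$

Thus the worst point accumulates four times the typical left error, and its right error is then typical to first order. All proofs are in the Appendix.

## 3. THE EXTREMES OF THE CUMULATED PROCESSES

We study the linear combinations $\alpha S_n^L+\alpha'S_n^U$, parametrized by

$$\lambda,\lambda'>-1,\qquad \alpha=\frac{\lambda}{1+\lambda},\qquad \alpha'=\frac{\lambda'}{1+\lambda'},\qquad \kappa=1+\lambda+\lambda' .\tag{1}$$

The pair $(\lambda,\lambda')$ will correspond to the point $(1+\lambda,1+\lambda')$ in Theorem 1.

### 3.1. The cumulated processes and their relation with branching random walks

Let $U_n$ arrive at time $\Gamma_n$, where $\Gamma_0=1$ and the increments of $\Gamma$ are independent standard exponentials, independent of the sample. The *cells* at time $u\ge0$ are the open spacings of the observations that have arrived by then. Let $X_u(t)$ and $X_u'(t)$ be the values of $t-R^L(t)$ and $R^U(t)-t$ for these observations, and put

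$$A_u(t)=\int_0^u\big(\alpha X_a(t)+\alpha'X_a'(t)\big)\,da-\frac{\alpha+\alpha'}2 .$$

On each cell at time $u$, the function $A_u$ is affine with slope $(\alpha-\alpha')u$.

Call a cell $v$, of length $|v|$ and midpoint $t_v$, *regular* if it is present at time $1/|v|$. The cell $(0,1)$ is regular and will be the root. The *children* of a regular cell are the maximal regular cells strictly inside it; there may be infinitely many. Define

$$T(v)=-\log|v|,\qquad V(v)=\kappa T(v)-A_{1/|v|}(t_v).$$

Map a regular cell $v$ affinely onto $(0,1)$ and multiply time by $|v|$. This preserves the Poisson law of the future arrivals, and it turns $A_{1/|v|}-A_{1/|v|}(t_v)$ into $A_1$. By lack of memory, the children of a regular cell therefore start independent copies of the whole model.

For $r\ge0$, let $\chi(r)$ be the infimum of $\kappa r-A_{e^r}$ over the cells at time $e^r$ that lie in no child $v$ of the root with $T(v)\le r$. Put $\chi(r)=\infty$ if there are no such cells or if $r<0$. Let $\chi_v$ be the same function for the copy started by $v$. Assigning each cell at time $e^s$ to the smallest regular cell $v$ with $T(v)\le s$ that contains it, we see that $\kappa s-\sup_tA_{e^s}(t)$ equals

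$$M_s=\inf_v\big\{V(v)+\chi_v(s-T(v))\big\}.\tag{2}$$

### 3.2. A real-time version of Aïdékon's theorem

Formula (2) makes sense for a general branching random walk. The root is born at time 0 and position 0. Each individual $v$ carries an independent copy of $((\tau_i,\xi_i)_i,\chi)$. Here $(\tau_i,\xi_i)_i$ is a nonempty, finite or countable family in $(0,\infty)\times\mathbb R$, and $\chi$ is a measurable process with values in $(-\infty,\infty]$, infinite at negative times. The children of $v$ are born at times $T(v)+\tau_i$ and positions $V(v)+\xi_i$. Write $\mathbb T_k$ for the $k$th generation. We use the following conditions, for some $\eta\in(0,1]$.

- **(C1)** $\mathbb E\sum_ie^{-\xi_i}=1$, and $\Xi=\sum_ie^{-\xi_i+\eta(\tau_i+|\xi_i|)}$ satisfies $\mathbb E\,\Xi^{1+\eta}<\infty$. We then define the law of a pair $(\tau,\xi)$ by $\mathbb Ef(\tau,\xi)=\mathbb E\sum_ie^{-\xi_i}f(\tau_i,\xi_i)$.
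- **(C2)** $\mathbb E[e^{-\chi(r)}+e^{-(1+\eta)\chi(r)}]\le Ce^{-\eta r}$ for $r\ge0$, and $\int\mathbb P(\chi(r)<\infty)\,dr>0$.
- **(C3)** $\mathbb E\xi=0$, and the law of $(\tau,\xi)$ has a nonzero absolutely continuous component.

**Proposition 1.** *For all parameters (1), each regular cell has at least two children, (C1) and (C2) hold, and*

$$\mathbb E\xi=(1-\lambda^2-\lambda'^2)\,\mathbb E\tau .$$

*If $\lambda^2+\lambda'^2=1$, then (C3) holds too.*

The following is known, under weaker assumptions than ours.

**Theorem 2.** (Lyons 1997; Biggins and Kyprianou 2004; Aïdékon 2013.) *Assume (C1) and (C3). Almost surely, $\inf_{\mathbb T_k}V\to\infty$ and*

$$D_k=\sum_{v\in\mathbb T_k}V(v)e^{-V(v)}\to D\in(0,\infty).$$

*Moreover, for some $c>0$, $\mathbb P(\inf_{\mathbb T_k}V\ge\frac32\log k+x)\to\mathbb E\exp(-ce^xD)$.*

This does not determine the behaviour of $M_s$. The individuals born near time $s$ are spread over about $\sqrt s$ generations, and their birth times are correlated with their positions.

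**Theorem 3.** *Assume (C1)–(C3). There is $c_*\in(0,\infty)$ such that, for every real $x$,*

$$\lim_{s\to\infty}\mathbb P\big(M_s\ge\tfrac32\log s+x\big)=\mathbb E\exp(-c_*e^xD).$$

### 3.3. The asymptotic distribution of the maximum

Returning to the original sample changes $A_n$ by a bounded random function. This affects only the random shift in the limit.

**Theorem 4.** *In (1), let $\lambda^2+\lambda'^2=1$. There is a random variable $Z\in(0,\infty)$, whose law depends on $(\lambda,\lambda')$, such that for every real $x$*

$$\mathbb P\Big(\sup_{0\le t\le1}\{\alpha S_n^L(t)+\alpha'S_n^U(t)\}\le\kappa\log n-\tfrac32\log\log n+x\Big)\to\mathbb E\exp(-Ze^{-x}).$$

The limit is the law of $\log Z$ plus an independent standard Gumbel variable.

Up to a positive factor, the theorem covers every nonzero combination $aS_n^L+bS_n^U$ except $-S_n^L$ and $-S_n^U$, whose suprema are zero. Indeed, along the ray $(\alpha,\alpha')=\theta(a,b)$, the quantity $\lambda^2+\lambda'^2$ increases from 0 to a limit which is at least 2.

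Let $\varphi=(1+\sqrt5)/2$. The choice $\alpha'=-\alpha=\varphi^{-3/2}$ gives $\lambda+\lambda'=1/\varphi$ and $\lambda\lambda'=-1/(2\varphi)$. Hence $\lambda^2+\lambda'^2=1$ and $\kappa=\varphi$. Together with $(\lambda,\lambda')=(1,0)$ and $\lambda=\lambda'=\pm1/\sqrt2$, this yields the following.

**Corollary 1.** *Each of the sequences*

$$\sup_tS_n^L(t)-4\log n+3\log\log n,$$

$$\sup_tS_n(t)-\tfrac12\varphi^{5/2}\log n+\tfrac34\varphi^{3/2}\log\log n,$$

$$\sup_t\,(S_n^L+S_n^U)(t)-(3+2\sqrt2)\log n+\tfrac32(\sqrt2+1)\log\log n,$$

$$\inf_t\,(S_n^L+S_n^U)(t)-(3-2\sqrt2)\log n-\tfrac32(\sqrt2-1)\log\log n$$

*converges in distribution to a nonzero multiple of a randomly shifted Gumbel variable.*

## 4. AN APPLICATION TO THRESHOLD CLASSIFICATION

Suppose that independent observations with a continuous distribution function $F$ arrive one at a time, and that those not exceeding an unknown threshold $\theta$ are labelled positive. The simplest classifier uses the largest positive observation so far as its threshold. Put $t=F(\theta)$ and transform the observations by $F$. After $j$ observations, the conditional error probability is $t-R_j^L(t)$, so the cumulative risk is $S_n^L(t)$.

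For a fixed threshold with $0<t<1$, this risk is asymptotic to $\log n$. For the threshold least favourable to the realized design, it is $4\log n-3\log\log n+O_P(1)$, with a limit law that does not depend on $F$.

Similarly, $S_n^L+S_n^U$ cumulates the probability that the next label cannot be deduced from earlier ones. By Corollary 1 it ranges from about $0.172\log n$ to about $5.828\log n$.

The corresponding counts have smaller maxima. The largest number of mistakes is the height of a random recursive tree, about $e\log n$ (Pittel (1994)). The largest number of labels that cannot be deduced is the height of a binary search tree, about $4.311\log n$ (Devroye (1986)).

## 5. CONCLUSIONS

Summation over the sample size turns the white noise of the EIP into a process with a branching structure. Its range is described by a disc, and its extremes have explicit centrings and randomly shifted Gumbel limits. The variable $Z$ in Theorem 4 is obtained as a weak limit of weighted versions of $D_k$; we have no closed form for its law. Theorem 3 does not refer to spacings, and applies to any general branching random walk satisfying (C1)–(C3).

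## APPENDIX

The positive constants $C$ and $c$ may change from line to line and may depend on the model. Dependence on the parameters $L$ and $\ell$ introduced below is shown by subscripts. The first lemma removes the random clock.

**Appendix Lemma 1.** *Put $\Delta_n=\alpha S_n^L+\alpha'S_n^U-A_{\Gamma_n}$. Almost surely, $\|A_{\Gamma_n}-A_n\|_\infty\to0$, the functions $\Delta_n$ converge uniformly to a bounded function $\Delta$, and the largest oscillation of $\Delta$ on an open spacing of $U_1,\dots,U_n$ tends to zero.*

*Proof.* Almost surely $\Gamma_n-n=O(n^{2/3})$, and the maximal spacing is $O(\log n/n)$ (Slud (1978)). This gives the first claim. Next,

$$S_n^L(t)-\int_0^{\Gamma_n}X_u(t)\,du=-t+\sum_{j<n}(1-\Gamma_{j+1}+\Gamma_j)\big(t-R_j^L(t)\big).$$

The last factor decreases in $j$. Summation by parts bounds the sum over any run of indices in $[2^i,2^{i+1})$ by $O(i2^{-i/3})$, uniformly in $t$. The upper process is treated alike, so $\Delta_n$ converges uniformly. Finally, $\Delta_n$ is affine with slope $O(n^{2/3})$ on each spacing, so the oscillation of $\Delta$ there is at most $2\|\Delta-\Delta_n\|_\infty+o(1)$. ∎

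### Proof of Proposition 1.

We use a change of measure in the manner of Lyons (1997). For fixed $t$ and $u\ge1$, the processes $X_u(t)$ and $X_u'(t)$ are independent. Each jumps from $x$ into $dy\subset(0,x)$ at rate $dy$.

Change the rate of $X$ to $(y/x)^\lambda dy$. The total rate becomes $(1-\alpha)x$, so the likelihood ratio up to time $u$ is $(X_u/X_1)^\lambda\exp(\alpha\int_1^uX)$. Change the rate of $X'$ in the same way, using $\lambda'$, and put

$$\Lambda_u(t)=X_u(t)^\lambda X_u'(t)^{\lambda'}e^{A_u(t)},\qquad c_0=\int_0^1\Lambda_1(t)\,dt .$$

Under the law $\mathbb Q$, choose $t$ with density $\Lambda_1/c_0$ and run the modified processes. Up to any finite stopping time $u$, the density of $\mathbb Q$ with respect to $dt\otimes\mathbb P$ is $\Lambda_u/c_0$.

By scaling, $\int_v\Lambda_{1/|v|}(t)\,dt=c_0e^{-V(v)}$ for every regular cell $v$. Let $v_k$ be the cell of $\mathbb T_k$ containing $t$, and let $f(v)\ge0$ depend on $v$ and on the history of the cells containing it, up to time $1/|v|$. Then

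$$\mathbb E\sum_{v\in\mathbb T_k}e^{-V(v)}f(v)=\mathbb E_{\mathbb Q}[f(v_k);\ v_k\text{ exists}].\tag{A1}$$

Write $x_r=e^rX_{e^r}$, $x_r'=e^rX'_{e^r}$ and $w_r=x_r+x_r'$. Then $T(v_1)$ is the first $r>0$ with $w_r=1$.

**Appendix Lemma 2.** *The following hold under $\mathbb Q$.*

*(a) Given any $t\in(0,1)$, almost surely $\log X_u\sim-\log u$ and $\int_0^uX\sim(1+\lambda)^2\log u$. The same holds for $X'$ and $\lambda'$.*

*(b) If $0<p<1+\lambda$ and $0<p'<1+\lambda'$, then $\sup_r\mathbb E_{\mathbb Q}[(x_r+x_r^{-p})(x_r'+x_r'^{-p'})]<\infty$.*

*(c) The cell $v_1$ exists almost surely, and $T(v_1)$ and $|V(v_1)|$ have exponentially decaying tails.*

*Proof.* (a) The successive decrements of $\log X$ are independent exponentials with mean $1/(1+\lambda)$. The integrals of $X$ between successive jumps are independent exponentials with mean $1+\lambda$. At the $j$th jump, therefore, $-\log X\sim j/(1+\lambda)$, the integral is asymptotic to $(1+\lambda)j$, and the time is $\exp\{j/(1+\lambda)+o(j)\}$.

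(b) The generator of $x_r$ is

$$\mathcal Gf(x)=xf'(x)+\int_0^x\big(f(y)-f(x)\big)(y/x)^\lambda dy .$$

For $f(x)=x+x^{-p}$ we get, with $c_1,c_2>0$,

$$\mathcal Gf=x-c_1x^2-px^{-p}+c_2x^{1-p}\le C-\tfrac p2f .$$

Hence $\mathbb E_{\mathbb Q}[f(x_r)\mid x_0]\le e^{-pr/2}f(x_0)+C$, and likewise for $x'$. The two processes are independent given $t$. The product in (b) is integrable at $r=0$, because the density of $t$ is at most $Ct^\lambda(1-t)^{\lambda'}$. This proves (b).

(c) Let $\Phi=x+x^{-p}+x'+x'^{-p'}$. From any state and for every $r\ge1$ we have $\mathbb E\Phi_r\le a\Phi_0+C_1$, with $a<1$. The set $\{\Phi\le2C_1/(1-a)\}$ is compact in $(0,\infty)^2$. From this set, $w$ visits 1 within a fixed time $r_0\ge1$ with probability at least some $\pi>0$. Indeed, it suffices that both coordinates jump into a suitable small interval $(\varepsilon,2\varepsilon)$ within unit time, and then grow without jumping.

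Put $B=2C_1/\pi$. Considering states inside and outside the compact set separately, we find $\rho<1$ such that, from every state,

$$\mathbb E[\Phi_{r_0}+B;\ w\ne1\text{ on }(0,r_0]]\le\rho(\Phi_0+B).$$

Iteration gives $\mathbb Q(T(v_1)>r)\le Ce^{-cr}$.

The likelihood ratio of the parameter $\lambda+p$ against $\lambda$ is $(X_u/X_1)^p\exp(2\varepsilon\int_1^uX)$, for some $\varepsilon>0$. By the Cauchy–Schwarz inequality and (b),

$$\mathbb E_{\mathbb Q}\exp\Big(\varepsilon\int_1^uX\Big)\le(\mathbb E_{\mathbb Q}X_u^{-p})^{1/2}\le Cu^{p/2}.$$

The same applies to $X'$. So $\mathbb Q(\int_0^{e^r}(X+X')>Kr)\le Ce^{-cr}$ if $K$ is large. On the event $T(v_1)\le r$ we have $|V(v_1)|\le C(1+r+\int_0^{e^r}(X+X'))$, and (c) follows. ∎

*Proof of Proposition 1.* By (A1) and (c), $\mathbb E\sum e^{-\xi_i}=1$. Under $\mathbb Q$, the sequence $(T(v_k),V(v_k))$ is a random walk whose step $(\tau,\xi)$ has exponential moments.

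The case $\lambda=\lambda'=0$ shows that the lengths $e^{-\tau_i}$ of the children of the root sum to 1 almost surely. There are thus at least two children. Jensen's inequality with these lengths as weights gives, for small $\eta$,

$$\mathbb E\,\Xi^{1+\eta}\le\mathbb E\sum_ie^{\eta\tau_i}\big(e^{-\xi_i+\eta(\tau_i+|\xi_i|)}\big)^{1+\eta}\le\mathbb Ee^{3\eta(\tau+|\xi|)}<\infty .$$

This is (C1).

On a regular cell $v$, the function $A_{1/|v|}$ oscillates by $|\alpha-\alpha'|$. So (a) gives

$$\frac{\mathbb E\xi}{\mathbb E\tau}=\lim_k\frac{V(v_k)}{T(v_k)}=\kappa-\alpha(1+\lambda)^2-\alpha'(1+\lambda')^2=1-\lambda^2-\lambda'^2 .$$

With positive probability, the interval $(U_1,U_2)$ is a child of the root. For this child,

$$T=-\log(U_2-U_1),\qquad V=\kappa T-\alpha U_1\Gamma_1-\alpha'(1-U_2)\Gamma_2 .$$

Unless $\alpha=\alpha'=0$, this gives an absolutely continuous component.

It remains to prove (C2). Let $I$ be a cell at time $u=e^r$, and let $w=u|I|$. Put $\psi(w)=w^{-\kappa}$ for $w\le1$ and $\psi(w)=w^\beta$ for $w>1$, where $\beta=\max(0,-\lambda,-\lambda')<1$. Then

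$$u^{-\kappa}\exp\big(\sup_IA_u\big)\le C\psi(w)\int_I\Lambda_u(t)\,dt .$$

For $w\le1$ this holds because $A_u$ has bounded oscillation on $I$. For $w>1$, integrate only within distance $1/(2u)$ of an endpoint at which $A_u$ is largest.

In (b), $p+p'$ can be taken arbitrarily close to $\kappa+1$. Hence $\psi(w_r)$ is bounded in $L^q(\mathbb Q)$ for some $q>1$. Summing over cells and using Hölder's inequality, we obtain

$$\mathbb E\sum_I\exp\big(\sup_IA_u\big)\le Cu^\kappa,\qquad \mathbb Ee^{-\chi(r)}\le C\,\mathbb E_{\mathbb Q}[\psi(w_r);T(v_1)>r]\le Ce^{-cr}.\tag{A2}$$

For small $\varepsilon>0$, the pair $(1+\varepsilon)(\alpha,\alpha')$ is again of the form (1). The first bound in (A2) then gives $\mathbb Ee^{-(1+\varepsilon)\chi(r)}\le Ce^{Cr}$. Interpolating with the second bound gives the inequality in (C2) for small $\eta$. Finally, $\chi(r)<\infty$ whenever $r\ge0$ and $\Gamma_1>e^r$. ∎

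### Proof of Theorem 1.

*Upper bounds.* Apply (A2) and the Borel–Cantelli lemma at the times $e^{\sqrt j}$. Between two such times, $A_u$ changes by $O(1)$ uniformly in $t$, by the bound on the maximal spacing. With Appendix Lemma 1 we get, almost surely for all rational $\lambda,\lambda'>-1$,

$$\limsup_n\ \sup_t\ \frac{\alpha S_n^L(t)+\alpha'S_n^U(t)}{\log n}\le\kappa .$$

The sets $P_n([0,1])$ are therefore uniformly bounded, and each of their limit points $(x,y)$ satisfies $\alpha x^2+\alpha'y^2\le\kappa$. Since

$$\sup_{\lambda>-1}\Big(\frac{\lambda x^2}{1+\lambda}-\lambda\Big)=(x-1)^2\qquad(x\ge0),$$

all limit points lie in $\mathbb D$.

Now fix $(x,y)=(1+\lambda,1+\lambda')$ with $d=1-\lambda^2-\lambda'^2>0$. If $P_n(t)\to(x,y)$, then $A_n(t)/\log n\to\kappa-d$. By (A2), almost surely for all large $j$, at most $2^{j(d+2\varepsilon)}$ cells at time $2^j$ have $\sup_IA_{2^j}\ge(\kappa-d-\varepsilon)\log2^j$. Their lengths are $O(j2^{-j})$. So the dimension is at most $d$.

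*Lower bounds.* We follow the method of Kahane and Peyrière (1976). Let $W_k=\sum_{\mathbb T_k}e^{-V(v)}$. Since $\mathbb E\xi>0$, we have $\mathbb Ee^{-\varepsilon\xi}<1$ for small $\varepsilon$. The von Bahr–Esseen inequality and (C1) give

$$\mathbb E|W_{k+1}-W_k|^{1+\varepsilon}\le C(\mathbb Ee^{-\varepsilon\xi})^k .$$

So $W_k\to W$ in $L^{1+\varepsilon}$, and $\mathbb EW=1$. There are at least two children, so $\mathbb P(W=0)\le\mathbb P(W=0)^2$. Thus $W>0$ almost surely.

Let $W^v$ be the copy of $W$ started by $v$. Give mass $e^{-V(v)}W^v$ to the infinite lines of descent through $v$. The cells along a line shrink to a point, so this induces a nonzero measure $\nu$ on $[0,1]$.

By (A1), after averaging over the sample, the history of the line has the same law as under $\mathbb Q$. Moreover $\sum_k\mathbb E[W;W>e^{\delta k}]<\infty$ for every $\delta>0$. Put $\mu=\mathbb E\tau$. By Appendix Lemmas 1 and 2(a), almost surely for $\nu$-almost every $t$:

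- $P_n(t)\to(x,y)$;
- the cell $v_k$ contains an interval centred at $t$ of radius $e^{-\mu k+o(k)}$;
- $\nu(v_k)\le e^{-V(v_k)}W^{v_k}\le e^{-d\mu k+o(k)}$.

The mass distribution principle shows that the dimension is at least $d$. In particular, almost surely every rational point inside $\mathbb D$ is the limit of $P_n(t)$ for some $t$. Together with the upper bound, this gives convergence in Hausdorff distance. ∎

### Proof of Theorems 3 and 4.

From now on we assume (C1)–(C3). Let $(T_k,V_k)$ be a random walk from the origin with step $(\tau,\xi)$, and let $\mu=\mathbb E\tau$. The step has exponential moments. The many-to-one formula, proved by induction, reads

$$\mathbb E\sum_{v\in\mathbb T_k}f(\text{ancestral line of }v)=\mathbb E\big[e^{V_k}f((T_j,V_j)_{j\le k})\big].$$

We use two classical results.

1. For $z\ge0$, the probability that $\min_{j\le k}V_j\ge-z$ is at most $C(1+z)/\sqrt k$. It is asymptotic to $h(z)/\sqrt k$, where $h>0$ and $h(z)/z$ has a positive finite limit (Kozlov (1976)). Conditionally on this event, $V_k/\sqrt k$ converges to a Rayleigh law depending only on the variance (Bolthausen (1976); Denisov, Sakhanenko and Wachtel (2018), Theorem 1). The same holds for $-V$, with a function $h_-$.

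2. For each square $B$, uniformly in $(s,y)$,
$$k\,\mathbb P\big((T_k,V_k)\in(s,y)+B\big)=|B|\,\mathfrak n\Big(\frac{s-\mu k}{\sqrt k},\frac y{\sqrt k}\Big)+o(1),$$
where $\mathfrak n$ is the centred normal density with the covariance of the step (Stone (1965)).

Let $G=\sum_k\mathbb P((T_k,V_k)\in\cdot\,)$. Since $\tau>0$, we have $G([s-1,s]\times\mathbb R)\le C$ for all $s$.

**Appendix Lemma 3.** *For $s\ge1$ and real $y$, $G([s-1,s]\times[y,y+1])\le C/\sqrt s$. As $s\to\infty$,*

$$\sqrt s\,G\big((s,y)+B\big)=q(y/\sqrt s)\,|B|+o(1),$$

*uniformly in $y$ and in the Borel subsets $B$ of a bounded set. Here $q$ is a positive multiple of a centred normal density.*

*Proof.* By result 2, a unit square has probability at most $C/k$ after $k$ steps. Split the steps into two halves. To reach time $[s-1,s]$, one half must deviate from its mean duration by at least $(|s-\mu k|-1)/2$. Applying Chebyshev's inequality to that half, and the bound $C/k$ to the other, gives the bound $C/(k+(s-\mu k)^2)$. Summation proves the first claim.

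The terms with $|s-\mu k|>K\sqrt s$ contribute at most $C/(K\sqrt s)$. By result 2 the others form a Riemann sum. This proves the second claim for squares, and hence for continuous test functions with compact support.

By (C3), some convolution power of the step law is within $\varepsilon$, in total variation, of a measure with a continuous compactly supported density. Convolving $G$ with this power removes finitely many terms, which are exponentially small in $s$. Convolving $G$ with the smooth measure gives a density to which the case already proved applies. By the first claim, the two convolutions differ on $(s,y)+B$ by at most $(C\varepsilon+o(1))/\sqrt s$. Let $\varepsilon\to0$. ∎

Let $\mathcal A_k(z,b,s_0)$ be the event that, for all $j\le k$,

$$V_j\ge-z\ \text{ if }T_j\le s_0,\qquad V_j\ge b\ \text{ if }T_j>s_0 .$$

Call a measurable function $\gamma\ge0$ *rapidly decreasing* if $\gamma(r,y)\le Ce^{-c(r+|y|)}\mathbf 1_{r\ge0}$.

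**Appendix Lemma 4.** *(a) Let $s\ge1$, $y\ge0$, $0\le z\le\infty$ and $b\in\mathbb R$. Count the indices $k$ with $T_k\in[s-1,s]$ and $V_k-b\in[y,y+1]$ for which, for all $j\le k$, $V_j\ge-z$ if $T_j\le s/5$ and $V_j\ge b$ if $T_j\ge4s/5$. The expected count is at most*

$$C\min(1+z,\sqrt s)\,(1+y)\,s^{-3/2}.$$

*(b) If $\gamma$ is rapidly decreasing, $s,z\ge0$, $s/4\le s_0\le3s/4$ and $a,b\in\mathbb R$, then*

$$\sum_k\mathbb E[\gamma(s-T_k,V_k-a);\mathcal A_k(z,b,s_0)]\le C(1+z)(1+|a-b|)(1+s)^{-3/2}.$$

*(c) There is $c_3\in(0,\infty)$ such that, for rapidly decreasing $\gamma$, fixed $z\ge0$ and $b=O(\log s)$,*

$$s^{3/2}\sum_k\mathbb E[\gamma(s-T_k,V_k-b);\mathcal A_k(z,b,s/2)]\to c_3\,h(z)\int_0^\infty\!\!\int_0^\infty\gamma(r,y)h_-(y)\,dy\,dr .$$

*Proof.* (a) We may take $s$ large. Let $J=\lfloor s/(10\mu)\rfloor$. The terms with $k<2J$ are exponentially small. For $k\ge2J$, condition on the first $J$ and the last $J$ steps, whose law does not depend on $k$. The sum over $k$ is then at most the $G$-measure of a unit square.

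Except with exponentially small probability, both blocks last less than $s/5-1$, and the square has measure at most $C/\sqrt s$. The first block must then stay above $-z$, and the last must satisfy $V_{k-j}-V_k\ge-y-1$ for $j\le J$. These two events are independent, and result 1 gives the bound.

(b) The terms with $s-T_k>s/20$ are exponentially small in $s$. For the others, sum (a) over unit squares.

(c) By (b) we may assume that $\gamma$ has bounded support. The paths with $|T_j-\mu j|>s^{2/3}$ for some $j\le k$ contribute less than any power of $s$, and may be discarded or restored.

Fix a small $\delta>0$ and put $J=\lfloor(1-\delta)s/(2\mu)\rfloor$. Let $\Sigma_\delta$ be the sum over $k\ge2J$ in which the barrier $-z$ is imposed only for $j\le J$, and the barrier $b$ only for $j\ge k-J$. Put $V_j'=V_{k-j}-V_k$. Conditioning on the two outer blocks and using Appendix Lemma 3, we get

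$$\Sigma_\delta=\frac1{\sqrt{\delta s}}\iint\gamma(r,y)\,\mathbb E\Big[q\Big(\frac{V_J'-V_J}{\sqrt{\delta s}}\Big);\ \min_{j\le J}V_j\ge-z,\ \min_{j\le J}V_j'\ge-y\Big]dy\,dr+o(s^{-3/2}).$$

The error has this order because the outer constraints have probability $O(1/s)$. By result 1, $s^{3/2}\Sigma_\delta$ has the limit stated in (c), with $c_3$ replaced by

$$\frac{2\mu}{(1-\delta)\sqrt\delta}\ \mathbb E\,q\Big(\sqrt{\tfrac{1-\delta}{2\mu\delta}}\,(\rho'-\rho)\Big).$$

Here $\rho$ and $\rho'$ are independent with the same Rayleigh law. Their difference has a bounded continuous density, positive at zero. So this constant tends to some $c_3\in(0,\infty)$ as $\delta\to0$.

The original sum differs from $\Sigma_\delta$ only through paths that cross the barrier between the two blocks. Put $J_1=J+\lceil2\delta s/\mu\rceil$, so that $k-J\le J_1\le k$ on the paths retained. A crossing path has $V_j\le|b|$ for some $j\in[J,J_1]$. Hence either $V_J\le2\delta^{1/4}\sqrt s$, or the walk moves by $\delta^{1/4}\sqrt s$ between steps $J$ and $J_1$.

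By result 1 and Kolmogorov's inequality, this event together with the first constraint has probability at most $C(1+z)(\sqrt\delta+o(1))/\sqrt s$. Given the first $J_1$ steps, the rest of the path contributes $O(1/s)$, by (a) with $z=\infty$. Let $s\to\infty$ and then $\delta\to0$. ∎

We now return to the branching random walk. Put $m=\frac32\log s$ and $g(r,y)=e^y\,\mathbb P(\chi(r)<-y)$. By (C2), Markov's inequality and the bound $g\le e^y$, the function $g$ is rapidly decreasing. For real $a$, the expected number of $v\in\mathbb T_k$ with $V(v)+\chi_v(s-T(v))<a$ is

$$e^a\,\mathbb E\,g(s-T_k,V_k-a).\tag{A3}$$

Constraints on the ancestral line can be inserted in this formula. Summing over $k$ gives $\mathbb P(M_s<a)\le Ce^a$ for all $s$ and $a$.

**Appendix Lemma 5.** *For $s\ge2$ and $z\ge0$, $\mathbb P(M_s<m-z)\le C(1+z)e^{-z}$. There is $c_*\in(0,\infty)$ such that*

$$\lim_{z\to\infty}\limsup_{s\to\infty}\Big|\frac{e^z}z\,\mathbb P(M_s<m-z)-c_*\Big|=0 .$$

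*Proof.* Fix an integer $L\ge0$, take $s$ with $m\ge L$, and put $b=m-z-L$. Call $v$ a *hit* if $V(v)+\chi_v(s-T(v))<m-z$. Call $v$ *admissible* if its ancestral line satisfies $\mathcal A(z,b,s/2)$. An individual counts among its own ancestors and descendants.

*Step 1: first moments.* For an admissible individual born at $(T,V)$ with $T\le s$, put $y=V+z$ and $y'=V-b$. Let $H$ be the expected number of admissible hits among its descendants. By (A3) and Appendix Lemma 4(b),

$$\begin{aligned}
H&\le Cs^{3/2}e^{-y}&&\text{always},&&\text{(A4)}\\
H&\le C_L(1+y)e^{-y}&&\text{if }T\le s/4,&&\text{(A5)}\\
H&\le C(1+y)e^{-y}\log s&&\text{if }T\le7s/8,&&\text{(A6)}\\
H&\le C(1+L)e^L(1+y')e^{-y'}(1+s-T)^{-3/2}&&\text{if }T>s/2.&&\text{(A7)}
\end{aligned}$$

The bound (A6) uses only the barrier $-z$.

Next consider a unit square at $(T,V)$. By Appendix Lemma 4(a), the expected number of individuals born in it with a line staying above $-z$ is at most

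$$C(1+z)(1+y)e^{y-z}s^{-3/2}\qquad\text{if }s/8\le T\le s.\tag{A8}$$

The expected number of admissible individuals born in it is at most

$$C(1+z)(1+y')e^{y'-z-L}\qquad\text{if }3s/4\le T\le s.\tag{A9}$$

The bounds (A7) and (A9) do not require $L\le m$.

*Step 2: inadmissible hits.* The probability that some individual lies below $-z$ is at most $e^{-z}$, by the many-to-one formula at the first crossing.

Consider an inadmissible hit whose line stays above $-z$. Let $v$ be its lowest ancestor born after time $s/2$. Then $V(v)\in m-z-l+[0,1)$ for an integer $l>L$, and the hit is admissible with $l$ in place of $L$.

By (A8) and (A6), summed over $0\le y\le m$, the case $T(v)\le3s/4$ has probability at most $C(1+z)e^{-z}s^{-1/2}\log^4s$. By (A9) and (A7), the case $T(v)>3s/4$ has probability at most

$$C(1+z)e^{-z}\sum_{l>L}e^{-l}\sum_{r\ge1}\min(1,le^lr^{-3/2})\le C(1+z)e^{-z}e^{-L/4}.$$

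Thus

$$\mathbb P(\text{there is an inadmissible hit})\le e^{-z}+C(1+z)e^{-z}(e^{-L/4}+s^{-1/4}).\tag{A10}$$

Taking $L=0$ and applying (A5) to the root proves the first claim.

*Step 3: clusters.* Fix $\ell\ge1$ and let $s>2\ell$. By Appendix Lemma 4(b), the expected number of admissible hits born by time $s-\ell$ is at most $C_L(1+z)e^{-z-c\ell}$.

Let $N$ count the other admissible hits. Two of these belong to the same *cluster* if they have a common ancestor born after $s-\ell$. Put $N^*=N$ if there are at least two clusters, and $N^*=0$ otherwise.

A hit counted by $N^*$ has an admissible ancestor $v$, born by time $s-\ell$, with another child that also has an admissible hit among its descendants. Let $H_i$ be the values of $H$ for the children of $v$, with value zero for those that are inadmissible or born after $s$. Given these children, the expected contribution of $v$ to $N^*$ is at most

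$$\sum_iH_i\min\Big(1,\sum_{j\ne i}H_j\Big)\le\Big(\sum_iH_i\Big)^{1+\eta}.$$

Let $\Xi_v$ be the copy of $\Xi$ carried by $v$. We have $\sum_iH_i\le C_L\bar H\,\Xi_v$, where, in terms of the birth time and position of $v$,

$$\bar H=\begin{cases}(1+y)e^{-y}&T\le s/8,\\ (1+y)e^{-y}\log s&s/8<T\le3s/4,\\ (1+y')e^{-y'}(1+s-T)^{-3/2}&T>3s/4.\end{cases}$$

In the first two ranges, use (A5) or (A6) for children with $\tau_i\le s/8$. For the other children use (A4) and $s^{3/2}\le Ce^{\eta\tau_i}$. In the last range, use (A7) and $1+s-T\le(1+\tau_i)(1+s-T-\tau_i)$.

By (C1), it remains to sum $\bar H^{1+\eta}$ over admissible individuals born by time $s-\ell$. The walk $V_k+z$ visits $[y,y+1]$ at most $C(1+y)^2$ times on average before becoming negative. To see this, apply the Markov property at the first visit and sum Appendix Lemma 4(a) over time. So the first range contributes at most $Ce^{-z}$. Using (A8) and (A9) for the other two ranges, we obtain

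$$\mathbb EN^*\le C_Le^{-z}\big\{1+(1+z)(s^{-1/4}+\ell^{-1/2})\big\}.\tag{A11}$$

*Step 4: exact first moments.* For a function with $0\le f(j)\le j$, let $N_f$ be the sum of $f(\text{size})$ over the clusters. Attach each cluster to its last ancestor born by time $s-\ell$.

For $r\ge\ell$, let $e^{-y}\gamma_f(r,y)$ be the mean contribution of the clusters attached to an admissible individual born at $(s-r,b+y)$. Put $\gamma_f=0$ for $r<\ell$. This function does not depend on $s$ or $z$, and

$$\mathbb EN_f=e^b\sum_k\mathbb E[\gamma_f(s-T_k,V_k-b);\mathcal A_k(z,b,s/2)].$$

It is rapidly decreasing. Indeed, by (A3), for small $c$,

$$\gamma_f(r,y)\le e^L\sum_{k\ge1}\mathbb E[g(r-T_k,y+V_k-L);T_1>r-\ell]\le C_{\ell,L}\,e^{-c(r+|y|)}\sum_{k\ge0}\big(\mathbb Ee^{c|\xi|-\tau}\big)^k .$$

Here we used that $T_k-T_1<\ell$ whenever the integrand is nonzero. The last series converges if $c$ is small enough.

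By Appendix Lemma 4(c), $z^{-1}e^z\,\mathbb EN_f$ has a finite limit $c(f,\ell,L)$ as $s\to\infty$ and then $z\to\infty$.

*Step 5: conclusion.* Let $p_+$ and $p_-$ be the upper and lower limits of $z^{-1}e^z\,\mathbb P(M_s<m-z)$, taken in the same order. For $f(j)=\min(j,1)$ we have

$$N_f-N^*\le\mathbf 1_{N\ge1}\le N_f .$$

Steps 2–4 give $p_+-p_-\le Ce^{-L/4}+C_L\ell^{-1/2}$. Letting $\ell\to\infty$ and then $L\to\infty$ shows that $p_+=p_-=:c_*$, which is finite by the first claim.

For positivity, take $f_K(j)=j\mathbf 1_{j\le K}$. Then $N_{f_K}-N^*\le K\mathbf 1_{N\ge1}$, so

$$Kc_*\ge c(f_K,\ell,L)-C_L\ell^{-1/2}.$$

By monotone convergence, $c(f_K,\ell,L)$ increases to $c(\mathrm{id},\ell,L)$ as $K\to\infty$. Applying Appendix Lemma 4(c) directly to $\mathbb EN$ shows that this limit is a fixed positive multiple of

$$\int_0^\ell\!\!\int_0^\infty g(r,y-L)h_-(y)\,dy\,dr .$$

The integral increases with $\ell$, and by (C2) it is positive for large $L$ and $\ell$. Choosing $L$, then $\ell$, then $K$ large gives $c_*>0$. ∎

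*Proof of Theorem 3.* Let $\mathcal F_k$ contain everything except the copies of the model started by the members of $\mathbb T_k$, and let $M^v$ denote (2) for the copy started by $v$. With Theorem 4 in view, we allow $\mathcal F_k$-measurable shifts $\delta_v$, $v\in\mathbb T_k$, such that $B=\sup_k\sup_v|\delta_v|$ is almost surely finite. Put

$$M_s^{(k)}=\inf_{v\in\mathbb T_k}\{V(v)-\delta_v+M^v_{s-T(v)}\},\qquad Z_k=\sum_{v\in\mathbb T_k}V(v)_+\,e^{-V(v)+\delta_v}.$$

Then $\mathbb P(M_s^{(k)}\ge m+x\mid\mathcal F_k)=\prod_v(1-p_v)$, where

$$p_v=\mathbb P\big(M^v_{s-T(v)}<m-z_v\mid\mathcal F_k\big),\qquad z_v=V(v)-\delta_v-x .$$

By Theorem 2, $\inf_{\mathbb T_k}z_v\to\infty$ and $z_v/V(v)\to1$ uniformly, almost surely.

Fix $k$ and work on the event $\inf_{\mathbb T_k}z_v\ge2$. The sum of $p_v$ over $T(v)>s/2$ is at most $Cs^{3/2}e^{-\eta s/2}\sum_ve^{-z_v+\eta T(v)}$, which tends to zero as $s\to\infty$. For the other terms, Appendix Lemma 5 gives the summable bound $p_v\le Cz_ve^{-z_v}$. It also shows that the upper and lower limits of each $p_v$ as $s\to\infty$ are $(c_*+o(1))z_ve^{-z_v}$, where $o(1)$ tends to zero as $k\to\infty$, uniformly in $v$.

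The upper and lower limits of the product are therefore $\exp\{-(c_*+o(1))e^xZ_k\}$. Bounded convergence gives

$$\lim_{k\to\infty}\limsup_{s\to\infty}\big|\mathbb P(M_s^{(k)}\ge m+x)-\mathbb E\exp(-c_*e^xZ_k)\big|=0.\tag{A12}$$

By (A3), for fixed $k$ and $x$, the probability that an individual of generation less than $k$ has $V(v)+\chi_v(s-T(v))<m+x$ tends to zero. With $\delta_v=0$ we have $Z_k\to D$, and the theorem follows. ∎

*Proof of Theorem 4.* By Proposition 1, the preceding proof applies to the regular cells. Take $s=\log n$. By Appendix Lemma 1, almost surely,

$$\widetilde M_n:=\kappa s-\sup_t(\alpha S_n^L+\alpha'S_n^U)(t)=\inf_t\big(\kappa s-A_n(t)-\Delta(t)\big)+o(1).$$

The endpoints of the cells can be ignored, by one-sided continuity.

A cell of $\mathbb T_k$ is created no earlier than the $k$th arrival. It therefore lies in a spacing of $U_1,\dots,U_k$, and the first $k$ arrivals are $\mathcal F_k$-measurable. So we may take $\delta_v=\Delta_k(t_v)$ for $v\in\mathbb T_k$. By Appendix Lemma 1, almost surely $B<\infty$ and

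$$\varepsilon_k=\sup_{v\in\mathbb T_k}\ \sup_{t\in v}|\Delta(t)-\delta_v|\to0 .$$

The infimum of $\kappa s-A_n-\Delta$ over those $v\in\mathbb T_k$ with $T(v)\le s$ is within $\varepsilon_k$ of $M_s^{(k)}$. The other cells at time $n$ are assigned in (2) to earlier generations. They are negligible as in the preceding proof, since $\Delta$ is bounded.

For large $k$ we have $e^{-B}D_k\le Z_k\le e^BD_k$. So a subsequence of $c_*Z_k$ converges in law to some $Z\in(0,\infty)$. Using (A12) along this subsequence gives, for every $\varepsilon>0$,

$$\mathbb E\exp(-Ze^{x+\varepsilon})\le\liminf_n\mathbb P(\widetilde M_n\ge m+x)\le\limsup_n\mathbb P(\widetilde M_n\ge m+x)\le\mathbb E\exp(-Ze^{x-\varepsilon}).$$

Let $\varepsilon\to0$, recall that $m=\frac32\log\log n$, and replace $x$ by $-x$. ∎
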